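# Causality, Observability and Sensitivity of Vision-Aided Inertial Navigation under Random Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a camera and inertial sensors determine the motion of a platform when the sensor biases drift in a way that depends on that motion. If the bias rates are arbitrary bounded inputs, the answer is known to be negative. We show that it is positive, for noise-free data, if angular velocity and acceleration are Brownian and the bias rates are *strictly causal*. Such rates may be large, and may depend on pose, velocity, biases and past motion through an unknown law, but they do not respond instantaneously to the inertial signals. One point feature at a time then almost surely determines the trajectory, biases, gravity and camera alignment, globally and up to the choice of reference frame.

This follows from a theorem on all real-analytic input-affine systems. A single Brownian input separates all pairs of states, except limits of pairs that strictly causal unknown inputs can hide, for a short time, from every input. For navigation, and for other polynomial systems that are observable in this sense, we also treat noise on compact state sets. A smooth random probe gives an error bounded by a power of the sum of noise level, instantaneous gain and inverse bandwidth, so drift alone causes no error floor.

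The hypotheses of the exact result are sharp. The direction of gravity is lost if any positive instantaneous gain is allowed. It is also lost, on finite horizons with open-loop inputs, if angular velocity is Hölder continuous with exponent above 1/2.

## 1 Introduction

We give conditions under which vision-aided inertial navigation is exactly observable, even though the biases of the inertial measurement unit (IMU) drift according to an unknown law that depends on the motion.

Filters usually take bias rates to be independent noise, and observability is then analyzed as if the biases were constant [2, 3, 4]. Hernandez, Tsotsos and Soatto [1] objected that independence does not hold. They treated the rates as unknown inputs, subject only to a bound $\epsilon$, and concluded that the model is not observable. In place of observability, they gave bounds on the ambiguity in scale, alignment and tilt, in terms of $\epsilon$ and the excitation of the motion.

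An arbitrary input, however, can do more than an input that depends on the state. Consider $\dot y=\vartheta u+v$, with $u$ known and $v$ unknown. To disguise the parameter $\vartheta$ as $\tilde\vartheta$, the unknown input must change by $(\vartheta-\tilde\vartheta)u(t)$. It has to copy the known input *at the instant that input is applied*. A bias rate driven by temperature, by the bias itself or by the history of the motion cannot do so if the motion is unpredictable. We ask what is observable when such instantaneous responses are excluded.

*Our first contribution is a proof that navigation with strictly causal bias drift is globally observable under Brownian motion of angular velocity and acceleration*, from noise-free data and a single feature (Claim 1). Neither the law of the drift nor a bound on it needs to be known.

*Our second contribution is a general theorem* that describes what strictly causal unknown inputs can hide on short horizons in any real-analytic input-affine system. One Brownian input reveals everything else (Claim 2).

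*Our third contribution is a sensitivity bound* for polynomial systems on compact sets, with noise and a smooth random probe (Claim 3). The bound tends to zero while $\epsilon$ stays fixed. We also show that the hypotheses of Claim 1 are sharp (Claim 4), and that scale and alignment remain observable under smoother motions (Claim 5).

### Related work

Visual-inertial observability with constant biases is studied in [2, 3, 4], including the local analysis of a single feature in [3]. A globally convergent range observer with constant accelerometer bias appears in [5]. Unknown-input observability goes back to [6] for linear systems, and Martinelli [7, 8] gives a general local solution for nonlinear ones. That theory does not restrict how the unknown input depends on the known one. Sussmann [9] proved that analytic systems without unknown inputs have universal inputs. Claim 2 is a counterpart for strictly causal unknown inputs, and we know of no earlier result of this kind.

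Several of our tools are borrowed.

- Random inputs are used against arbitrary noise in regression [10], in linear identification [11] and in dynamic watermarking [12].
- Periodic signal injection reveals Lie derivatives along input fields [13], in systems without unknown inputs.
- Our Lemma 2 is a variant of the separation principles in [14, 15], and our orthogonality test is a pathwise analogue of the one defining weak Dirichlet processes [16].
- The manifolds in Definition 4 are a form of bisimulation relation [17], and instantaneous gain is a classical notion in feedback theory [18].

Our proofs do not use the claims of [1].

### 1.1 Notation

A pose is $g=(R,T)\in SE(3)$, and $\widehat\omega X=\omega\times X$. Time ranges over $[0,t_f]$, with $t_f>0$ arbitrary. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|_\infty$ for its supremum over time, and $A^+$ for the pseudo-inverse.

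For $n\ge0$, divide $[0,t_f]$ into $2^n$ *cells* $I_{n,k}=[k\ell_n,(k+1)\ell_n]$, where $\ell_n=2^{-n}t_f$. The Haar function $\psi_{n,k}$ equals $-1$ on the first half of $I_{n,k}$, $+1$ on the second half, and $0$ elsewhere. For a signal $v$, set
$$d_{n,k}(v)\doteq \ell_n^{-1}\int v\,\psi_{n,k}\,dt .$$

### 1.2 Mechanization equations

The pose of the body in the spatial frame, the gyro bias $\omega_b$ and the accelerometer bias $\alpha_b$ obey
$$\dot R=R(\widehat\omega_{\rm imu}-\widehat\omega_b),\qquad \ddot T=R(\alpha_{\rm imu}-\alpha_b)+\gamma,\qquad \dot\omega_b=w_b,\qquad \dot\alpha_b=\xi_b. \tag{1}$$
Gravity $\gamma$ is constant and need not be known. The known input $u=(\omega_{\rm imu},\alpha_{\rm imu})$ is continuous. The unknown input $v=(w_b,\xi_b)$ is bounded and measurable. Measurement noise is zero, except in Claim 3.

### 1.3 Sensor model

A *mechanism* $\Phi$ assigns an unknown input $v=\Phi[u]$ to each continuous $u$, with $(t,u)\mapsto\Phi[u](t)$ Borel measurable.

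**Definition 1 (Strict causality).** $\Phi$ has *instantaneous gain at most $\kappa$* if, for every $U$, there are $\epsilon,L,\delta,\tau>0$ with the following property. For all inputs $u,u'$ bounded by $U$, we have $\|\Phi[u]\|_\infty\le\epsilon$ and, whenever $u=u'$ on $[0,s]$,
$$|\Phi[u](t)-\Phi[u'](t)|\le\big(\kappa+L(t-s)^\delta\big)\sup_{[s,t]}|u-u'|\qquad(s\le t\le s+\tau). \tag{2}$$
It is *strictly causal* if this holds with $\kappa=0$.

Taking $t=s$ shows that $\Phi[u](t)$ depends only on the input up to time $t$. The following mechanisms are strictly causal:

- Any fixed bounded Borel function of time, however irregular.
- Any bounded Borel dependence on the input that has a positive delay.
- Any feedback $v=a(t,x,\vartheta)$, $\dot\vartheta=b(t,x,\vartheta,u)$, where $x$ collects pose, velocity and biases, and $\vartheta$ is a hidden state of any dimension. Here $a,b$ are bounded, Borel in $t$ and uniformly Lipschitz in the other arguments. Gronwall's inequality gives (2) with $\delta=1$.

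**Definition 2 (Random motion).** An input is *of Brownian type* if, given $u(0)$, the law of $u-u(0)$ is absolutely continuous with respect to that of a Brownian motion with nonsingular covariance $\Sigma$.

The initial state and the mechanism are regarded as fixed. If they depend on other random variables, the definition is understood conditionally on those.

A Brownian motion plus an adapted drift that is almost surely square-integrable is of Brownian type [19, §7.1]. This covers motion under feedback. It also covers the standard random-walk model, in which rotational acceleration and translational jerk are independent isotropic white noises $\dot W_1,\dot W_2$. In that model the martingale part of $u$ is $(W_1,\int R^T dW_2)$, which is Brownian by Lévy's characterization.

### 1.4 Imaging model and alignment

Each static point $X^i$ is visible, at positive depth, on a time interval of positive length. During that interval a calibrated camera measures
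$$y^i(t)=\pi\big(g_{cb}\,g^{-1}(t)X^i\big),\qquad \pi(X)=(X_1/X_3,\,X_2/X_3). \tag{3}$$
The points and the constant alignment $g_{cb}=(R_{cb},T_{cb})$ are unknown.

### 1.5 Model reduction

For one point $X$, express the point, the velocity, gravity and the optical center in the body frame:
$$P=R^T(X-T),\qquad V=R^T\dot T,\qquad \Gamma=R^T\gamma,\qquad o=-R_{cb}^TT_{cb}.$$
With $\omega=\omega_{\rm imu}-\omega_b$, the model becomes
$$\begin{aligned}
&\dot P=-\omega\times P-V, && \dot V=-\omega\times V+\alpha_{\rm imu}-\alpha_b+\Gamma, && \dot\Gamma=-\omega\times\Gamma,\\
&\dot\omega_b=w_b,\quad \dot\alpha_b=\xi_b, && \dot R_{cb}=0,\quad \dot o=0, && y=\pi\big(R_{cb}(P-o)\big).
\end{aligned} \tag{4}$$
This is a case of the general model
$$\dot x=f(x)+c(x)u+D(x)v,\qquad y=h(x),\qquad u\in\mathbb R^m, \tag{5}$$
where $f,c,D,h$ are real-analytic on a real-analytic manifold $\mathcal X$.

## 2 Analysis of the model

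An *explanation* of the data is a solution of the model, with a bounded unknown input, that reproduces the measurements. We need a test that discards spurious explanations without knowledge of $\Phi$. Define
$$[v,u]_n(t)\doteq\sum_{k:\ I_{n,k}\subset[0,t]}d_{n,k}(v)\,d_{n,k}(u)^T. \tag{6}$$

**Definition 3 (Admissibility).** A signal $v$ is *orthogonal* to $u$ if $[v,u]_n\to0$ uniformly on $[0,t_f]$. An explanation is *admissible* if its unknown input is orthogonal to $u$.

The test has no parameters, and it involves only the recorded input and the candidate explanation.

**Claim 1 (Observability with causal drift).** *In the model (1), (3), let $u$ be of Brownian type and let $v=\Phi[u]$, with $\Phi$ strictly causal. Suppose that the visibility intervals of the points have dense union in $[0,t_f]$. Then, almost surely, the true explanation is admissible, and every admissible explanation of the same data satisfies*
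$$\tilde\omega_b=\omega_b,\quad \tilde\alpha_b=\alpha_b,\quad \tilde g_{cb}=g_{cb},\quad \tilde g(t)=g_B\,g(t),\quad \tilde X^i=g_BX^i,\quad\tilde\gamma=R_B\gamma$$
*for a constant $g_B=(R_B,T_B)\in SE(3)$.*

If both spatial frames are aligned with gravity, $R_B$ is a rotation about the vertical. Only the usual four-parameter gauge then remains, however large the drift. The statement is global, and no two points need ever be visible together. The exceptional null set depends on the true mechanism, but the competing explanation may be chosen after seeing the data.

To state the general result, run two copies of (5) with the same known input. With $z=(x,\tilde x)$ and $w=(v,\tilde v)$,
$$\dot z=F(z)+G(z)u+E(z)w,\qquad F=\begin{bmatrix}f(x)\\f(\tilde x)\end{bmatrix},\quad G=\begin{bmatrix}c(x)\\c(\tilde x)\end{bmatrix},\quad E=\begin{bmatrix}D(x)&0\\0&D(\tilde x)\end{bmatrix}. \tag{7}$$

**Definition 4 (Blind manifold).** An embedded analytic submanifold $M\subset\mathcal X^2$ is *blind* if

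1. $h(x)=h(\tilde x)$ on $M$;
2. the columns of $G$ are tangent to $M$;
3. $F+Ew^*$ is tangent to $M$ for some analytic function $w^*$ on $M$.

Let $\mathcal Z$ be the union of all blind manifolds.

The unknown inputs may help to make $F$ tangent, but they may not help with $G$. This asymmetry is the geometric form of strict causality.

**Claim 2 (Indistinguishable states).** *For every analytic model (5):*

*(a) For each $(x_0,\tilde x_0)\in\mathcal Z$ there are strictly causal mechanisms $\Phi,\tilde\Phi$ with the following property. For every $U$ there is $t_U>0$ such that $(x_0,\Phi)$ and $(\tilde x_0,\tilde\Phi)$ give the same output on $[0,t_U]$, for every input bounded by $U$.*

*(b) Let $u$ be of Brownian type, let $v=\Phi[u]$ with $\Phi$ strictly causal, and suppose that the trajectory $x$ exists on $[0,t_f]$. Then, almost surely, $(x,v)$ is admissible, and every admissible explanation $(\tilde x,\tilde v)$ satisfies $(x(t),\tilde x(t))\in\overline{\mathcal Z}$ for all $t$.*

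Thus there are two possibilities for a continuous function $\phi$ of the state. If $\phi(x)=\phi(\tilde x)$ on $\mathcal Z$, one Brownian record of any length determines $\phi(x(t))$ at all times. Otherwise no input of a given amplitude determines $\phi(x(0))$ on short horizons. No constant-rank hypothesis is needed.

For linear time-invariant systems, $\mathcal Z$ consists of the pairs whose difference lies in the classical unknown-input unobservable subspace [6]. The benefit of causality is therefore a nonlinear phenomenon. For navigation we will show that $\mathcal Z$ is the diagonal $\{x=\tilde x\}$.

Claims 1 and 2 use exact data at arbitrarily fine time scales. We now allow errors and use only finitely many scales. Fix a continuous nominal input $u_0$, an amplitude $a>0$, and a bump $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\int\chi^2=1$. Draw independent uniform signs $s_{n,k}\in\{\pm1\}^m$ and apply
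$$u=u_0+a\sum_{n=0}^N2^{-n/4}\chi_n,\qquad \chi_n(t)\doteq\sum_k s_{n,k}\,\chi(t/\ell_n-k). \tag{8}$$
The probe $u-u_0$ is smooth, and its amplitude is $O(a)$ uniformly in $N$. Let $U$ bound all such inputs, including those in which some of the $s_{n,k}$ are replaced by zero.

Let $\mathcal X$ be embedded in a Euclidean space and let $\mathcal K\subset\mathcal X$ be compact. An *$\eta$-explanation* is a continuous path $x$ in $\mathcal K$, together with an input $\|v\|_\infty\le\epsilon$, such that for all $t$
$$\Big|x(t)-x(0)-\int_0^t\big(f(x)+c(x)u+D(x)v\big)\Big|\le\eta,\qquad |h(x(t))-y(t)|\le\eta .$$
Put $\zeta_n=a^{-1}2^{n/4}\chi_n$ and $\theta=\min(\delta,1/5)$. In place of orthogonality we use the test
$$\sup_t\Big|\int_0^t v\,\zeta_n^T\Big|\le B\,(\kappa+2^{-n\theta}),\qquad n=0,\dots,N. \tag{9}$$

**Claim 3 (Sensitivity).** *Suppose that $f,c,D$ are polynomial, that $\mathcal K$ and $h|_{\mathcal K}$ are semialgebraic, and that $\mathcal Z$ is the diagonal. This includes (4) on any compact semialgebraic $\mathcal K$. Fix $t_f,u_0,a,\chi,\epsilon,L,\delta,\tau$ and $p\in(0,1)$.*

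*There are $B,C,\beta>0$ such that the following holds for all $N$, all $\eta,\kappa\ge0$, and every mechanism $\Phi$ that satisfies Definition 1 with these constants for inputs bounded by $U$. With probability at least $1-p$, the input $\Phi[u]$ passes (9), and any two $\eta$-explanations of the same data that pass (9) satisfy*
$$\|x-\tilde x\|_\infty\le C\,\big(\eta+\kappa+2^{-N}\big)^\beta .$$

The drift bound $\epsilon$ affects only $B$, $C$ and $\beta$. For strictly causal drift of any fixed size, the ambiguity vanishes as noise decreases and bandwidth grows, with a probe of arbitrarily small amplitude.

## 3 Necessity of the assumptions

**Claim 4 (Loss of the vertical).** *Let $|\gamma|>0$ be known. The following hold even if the estimator is given $u$ and the body coordinates $P(t)$ of every point.*

*(a) Suppose that mechanisms of instantaneous gain at most $\kappa>0$ are allowed. Then any two values of $\Gamma(0)$ of norm $|\gamma|$, at distance at most $\kappa$, give identical data for suitable initial biases and mechanisms, for all inputs and all times.*

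*(b) Let $u$ be any random input whose law does not depend on the state or the biases. Let $\nu\in(1/2,1]$, and suppose that with probability $p$ the supremum and the $\nu$-Hölder constant of $\omega_{\rm imu}$ are at most $\Omega$. There is $c_0=c_0(\nu,\Omega,t_f)>0$ with the following property. For every $\epsilon>0$ and every estimator $\hat\Gamma$, some initial state and some fixed function of time $v$, with $\|v\|_\infty\le\epsilon$, give*
$$\Pr\Big(|\hat\Gamma-\Gamma(0)|\ge\tfrac12\min(c_0\epsilon,|\gamma|)\Big)\ge p/4 .$$

Brownian paths are Hölder continuous with every exponent below $1/2$. Claims 1 and 4(b) therefore place the threshold for exact observability at $1/2$.

Much of Claim 1 survives for the smoother motions considered in [1], whose jerks are bounded. There, vision is taken to restrict the competing trajectories to $\tilde g=\sigma(g_B\,g\,g_A)$. Here $g_A=(R_A,T_A)$ and $g_B$ are constant, and $\sigma>0$ scales the translation.

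**Claim 5 (Scale and alignment under smoother motion).** *Let $u=(\ddot\omega_{\rm imu},\dot\alpha_{\rm imu})$ be of Brownian type, and let $(\ddot\omega_b,\dot\alpha_b)$ be a strictly causal function of this $u$. Almost surely, the following holds. If $\tilde g=\sigma(g_B\,g\,g_A)$ satisfies (1) with the same IMU data, and $\dot{\tilde\alpha}_b$ is bounded and orthogonal to $u$, then*
$$\sigma=1,\qquad R_A=I,\qquad T_A=0 .$$

In this setting the bias rates may respond instantaneously to angular velocity and acceleration. Even so, three of the four ambiguities bounded in [1, Claim 1] vanish. By Claim 4(b), the fourth does not.

## 4 Discussion

Dependence of bias rates on pose, velocity and the biases themselves does not destroy observability under Brownian motion. The obstruction is an instantaneous response to the input. Accordingly, the small quantity in our sensitivity bound is the instantaneous gain of the drift, rather than its magnitude.

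The results have limitations. The estimators are feasibility problems, and we give no efficient filter and no experiments. The exponent in Claim 3 is not computed and may be small. Errors that do respond instantaneously, such as uncalibrated scale factors, must be included in the state or charged to $\eta$. Finally, Claims 2(a) and 4(b) concern short and finite horizons, respectively, and do not rule out convergence over long ones.

## Appendix A. Proofs

### A.1 Preliminary claims

Call a continuous input *rough* if $[u,u]_n(t)\to t\Sigma/12$ uniformly, for some nonsingular $\Sigma$. Let $\mu_n$ be the largest oscillation of $u$ on a cell of level $n$. Then $|d_{n,k}(u)|\le\mu_n$ and $\mu_n\to0$.

**Lemma 1.** *If $u$ is of Brownian type and $\Phi$ is strictly causal, then almost surely $u$ is rough and $v=\Phi[u]$ is orthogonal to $u$.*

*Proof.* Both assertions are Borel properties of the path $u$. By absolute continuity and a linear change of coordinates, we may assume that $u=u(0)+W$, with $u(0)$ fixed and $W$ a standard Brownian motion.

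Let $\Lambda_{n,k}(t)$ be the distance from $t$ to the endpoints of $I_{n,k}$ inside that cell, and zero outside. Integration by parts gives
$$d_{n,k}(u)=\ell_n^{-1}\int\Lambda_{n,k}\,dW .$$
For fixed $n$, these are independent centered Gaussians with covariance $(\ell_n/12)I$. By Doob's inequality,
$$\mathbb E\sup_t\big|[u,u]_n(t)-tI/12\big|^2=O(\ell_n).$$
This is summable in $n$, so $u$ is almost surely rough.

Let $u^{n,k}$ be the path $u$ held constant from time $k\ell_n$ on, and set $e_{n,k}=d_{n,k}(\Phi[u^{n,k}])$. This vector is determined by the input up to time $k\ell_n$. Apply (2) pathwise, with $U=\lceil\|u\|_\infty\rceil$. For all large $n$,
$$|d_{n,k}(v)-e_{n,k}|\le L\ell_n^\delta\mu_n. \tag{10}$$
Define the adapted processes
$$H_n=\ell_n^{-1}\sum_ke_{n,k}\Lambda_{n,k},\qquad J_n(t)=\int_0^tH_n\,dW^T .$$
At the endpoints of the cells, $[v,u]_n$ and $J_n$ differ by at most $2^nL\ell_n^\delta\mu_n^2$. This tends to zero almost surely, since $\mu_n^2=O(n\ell_n)$ by Lévy's modulus of continuity. It remains to show that $\|J_n\|_\infty\to0$.

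The functions $\ell_n^{-1/2}\psi_{n,k}$ are orthonormal, so Bessel's inequality gives
$$\sum_{n,k}\ell_n|d_{n,k}(v)|^2\le\int|v|^2<\infty .$$
By (10), the same sum with $e_{n,k}$ in place of $d_{n,k}(v)$ is almost surely finite. Hence the adapted process $Q(t)=\sum_n\int_0^t|H_n|^2$ is almost surely finite and continuous.

Let $t_r$ be the first time that $Q$ reaches $r$, or $t_f$ if it never does. Doob's inequality and the Itô isometry give
$$\sum_n\mathbb E\sup_{t\le t_r}|J_n(t)|^2\le4mr .$$
So $\|J_n\|_\infty\to0$ almost surely on $\{Q(t_f)<r\}$. Let $r\to\infty$ through the integers. ∎

The next two lemmas are deterministic.

**Lemma 2 (Separation).** *Let $u$ be rough, and let $w$ be bounded and orthogonal to $u$. Suppose that*
$$A_0+A_1u+A_2w=0$$
*almost everywhere on an interval, with $A_0,A_1,A_2$ Lipschitz in time. Then $A_1=0$ on that interval.*

*Proof.* Fix a subinterval $[s,t]$. Apply $d_{n,k}$ on each cell contained in it, and freeze the coefficients at the left endpoint $t_k$. Since $d_{n,k}$ annihilates constants,
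$$A_1(t_k)\,d_{n,k}(u)+A_2(t_k)\,d_{n,k}(w)=O(\ell_n).$$
Multiply by $d_{n,k}(u)^T$ and sum over these cells. The right side is $O(\mu_n)$.

On the left, sum by parts. The coefficients have bounded variation and the brackets converge uniformly. Hence the second sum tends to zero, and the first tends to $\frac1{12}\big(\int_s^tA_1\big)\Sigma$. It follows that $\int_s^tA_1=0$ for all $s,t$. ∎

**Lemma 3.** *Let $u$ be rough, and let $w$ be bounded and orthogonal to $u$. Let $z$ solve (7) on an interval $I$, with $h(x)=h(\tilde x)$ there. Then $z(t)\in\overline{\mathcal Z}$ for all $t\in I$.*

*Proof.* All intervals below have positive length. It suffices to find one subinterval on which $z$ lies in a blind manifold. The same argument then applies inside every subinterval of $I$, and continuity finishes the proof.

Consider pairs consisting of a subinterval $I'$ and an embedded analytic submanifold $M\supset z(I')$. Choose a pair with $\dim M$ minimal. It has the following property.

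$(*)$ *Let $\phi$ be analytic on a connected open subset $M'$ of $M$. If $z(t)\in M'$ and $\phi(z(t))=0$ on a subinterval of $I'$, then $\phi\equiv0$.*

This is clear if $\dim M=0$. Otherwise suppose that $\phi\not\equiv0$, so that its order of vanishing is finite everywhere. Choose $t_0$ in the subinterval for which the order $r\ge1$ at $z(t_0)$ is least. In a chart of $M$, some partial derivative $\phi_1$ of order $r-1$ has nonzero differential at $z(t_0)$. By the choice of $t_0$, we have $\phi_1(z(t))=0$ for nearby $t$ in the subinterval. Near $z(t_0)$, the set $\{\phi_1=0\}$ is then a manifold of smaller dimension that contains a piece of the trajectory. This contradiction proves $(*)$.

Shrink $I'$ and $M$, keeping the dimension, so that $I'$ is compact, $M$ is connected, and $M$ is the zero set of an analytic submersion $q$ on an open set. If $M$ is open, $q$ has no components and the tangency conditions are vacuous.

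By $(*)$, $h(x)=h(\tilde x)$ on $M$. Differentiating $q(z(t))=0$ gives
$$dq\,F+dq\,G\,u+dq\,E\,w=0\quad\text{a.e. on }I'.$$
The coefficients are Lipschitz in time, because $z$ is. Lemma 2 gives $dq\,G=0$ along the trajectory, and $(*)$ extends this to $M$. Consequently $dq\,F$ lies in the range of $dq\,E$ at $z(t)$, for almost every $t\in I'$.

Let $r$ be the largest rank of $dq\,E$ on $M$. If $r>0$, some minor of order $r$ is not identically zero, so by $(*)$ it is nonzero at some $z(t)$ with $t$ interior to $I'$. After shrinking again, the rank is constant on $M$. Then
$$w^*=-(dq\,E)^+\,dq\,F$$
is analytic. The function $dq\,(F+Ew^*)$ vanishes at $z(t)$ for almost every $t$, hence for every $t\in I'$. By $(*)$ it vanishes on $M$. So $M$ is blind. ∎

### A.2 Indistinguishable trajectories

**Proof of Claim 2.** Part (b) follows from Lemma 1 and from Lemma 3 with $w=(v,\tilde v)$.

For (a), let $z_0=(x_0,\tilde x_0)$ lie in a blind manifold $M$. Choose a smooth cutoff $\varrho$ on $M$, compactly supported in a coordinate ball and equal to one near $z_0$. Given $u$, solve on $M$
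$$\dot z=\varrho(z)\big(F+Ew^*+Gu\big)(z),\qquad z(0)=z_0,$$
and define $(\Phi[u],\tilde\Phi[u])=w^*(z)$. The solution stays in the support of $\varrho$. Gronwall's inequality gives (2) with $\kappa=0$ and $\delta=1$.

If $\|u\|_\infty\le U$, then $\varrho(z(t))=1$ up to a time $t_U>0$ that does not depend on $u$. Until then, the two components of $z$ are the trajectories of (5) under $\Phi$ and $\tilde\Phi$. Their outputs agree because $z(t)\in M$. ∎

**Lemma 4.** *For the navigation model (4), $\mathcal Z$ is the diagonal.*

*Proof.* The diagonal is blind, with $w^*=0$. Let $M$ be any blind manifold. We use three operations on polynomial identities that hold on $M$, or on an open subset of it.

- *Rotation.* The gyro columns of $G$ rotate $P,V,\Gamma,\tilde P,\tilde V,\tilde\Gamma$ by a common $S\in SO(3)$, and fix the other variables.
- *Translation.* The accelerometer columns add a common vector $e$ to $V$ and $\tilde V$.
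- *Differentiation.* An identity that does not involve the biases can be differentiated along $F$, since $E$ acts only on the biases. Along $F$,
$$\dot P=\omega_b\times P-V,\qquad \dot V=\omega_b\times V-\alpha_b+\Gamma .$$

An identity is preserved for a short time along each rotation or translation flow, by tangency. It is analytic in the flow time, so it holds for every $S$ and every $e$.

If $P=0$ on an open subset of $M$, differentiation gives $V=0$ there, which contradicts translation. The same holds for $\tilde P$. We may therefore work on the dense open subset where both are nonzero.

*Alignment.* Put $Q=R_{cb}^T\tilde R_{cb}$. Equality of the outputs, followed by rotation, gives
$$(SP-o)\times Q(S\tilde P-\tilde o)=0\qquad\text{for all }S\in SO(3). \tag{11}$$
Choose $S_0$ with $S_0P\ne o$, and let $S=S_0\exp(t\widehat P)$. The first factor in (11) is constant and nonzero, so $S\tilde P$ stays on a line. It also traces a circle, which must therefore be a single point. Hence $\tilde P=\lambda P$, with $\lambda\neq0$.

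Now $Y=SP$ ranges over a sphere centered at the origin. The even and odd parts of (11) in $Y$ are
$$\lambda\,Y\times QY+o\times Q\tilde o=0,\qquad Y\times Q\tilde o+\lambda\,o\times QY=0 .$$
By the first, $Y\times QY$ is a constant vector. It is orthogonal to every $Y$, so it is zero. Every vector is thus an eigenvector of the rotation $Q$, and $Q=I$. The second equation becomes $Y\times(\tilde o-\lambda o)=0$, so $\tilde o=\lambda o$.

*Scale.* Differentiating $P\times\tilde P=0$ gives
$$(\omega_b\times P-V)\times\tilde P+P\times(\tilde\omega_b\times\tilde P-\tilde V)=0 .$$
Translation yields $e\times(P-\tilde P)=0$ for every $e$. Hence $\tilde P=P$, $\lambda=1$ and $\tilde o=o$.

*Velocity and gyro bias.* Put $\Delta=\tilde\omega_b-\omega_b$. Differentiating $\tilde P=P$ gives $\tilde V-V=\Delta\times P$. Rotation then gives $\tilde V-V=(S^T\Delta)\times P$ for all $S$. So the sphere $\{S^T\Delta\}$ lies on a line. Hence $\Delta=0$ and $\tilde V=V$.

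*Gravity and accelerometer bias.* Differentiating $\tilde V=V$ gives $\tilde\Gamma-\Gamma=\tilde\alpha_b-\alpha_b$. Rotation gives $S(\tilde\Gamma-\Gamma)=\tilde\alpha_b-\alpha_b$ for all $S$, so both differences vanish.

A dense subset of $M$ lies in the diagonal, and therefore so does $M$. ∎

**Proof of Claim 1.** By Lemma 1, almost surely $u$ is rough and the true explanation is admissible. Take any admissible explanation. On each visibility interval, Lemmas 3 and 4 show that the two states of (4) coincide. By continuity, $V,\Gamma,\omega_b,\alpha_b$ agree on all of $[0,t_f]$. The alignments also agree.

The two angular velocities are equal, so $R_B=\tilde RR^T$ is constant. Equality of $V$ gives $\dot{\tilde T}=R_B\dot T$, and hence $\tilde T=R_BT+T_B$. Equality of $\Gamma$ gives $\tilde\gamma=R_B\gamma$. Finally, equality of $P$ gives $\tilde X^i=g_BX^i$. ∎

**Proof of Claim 5.** We have $\tilde R=R_BRR_A$ and $\tilde T=\sigma(R_BRT_A+R_BT+T_B)$. As in [1], compute $\ddot{\tilde T}$ both from this expression and from (1), and multiply by $R^TR_B^T$:
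$$\sigma(\widehat\omega^2+\dot{\widehat\omega})T_A+(\sigma I-R_A)\alpha_{\rm imu}-\sigma\alpha_b+R_A\tilde\alpha_b+R^T(\sigma\gamma-R_B^T\tilde\gamma)=0 .$$
Differentiate once more. Almost everywhere,
$$A_0+\sigma\,\ddot\omega_{\rm imu}\times T_A+(\sigma I-R_A)\dot\alpha_{\rm imu}-\sigma\,\ddot\omega_b\times T_A-\sigma\dot\alpha_b+R_A\dot{\tilde\alpha}_b=0 .$$
Here $A_0$ is a polynomial in $R,\omega,\dot\omega$, so it is Lipschitz in time. Apply Lemmas 1 and 2 with $w=(\ddot\omega_b,\dot\alpha_b,\dot{\tilde\alpha}_b)$. They give $T_A=0$ and $R_A=\sigma I$. Since $R_A$ is a rotation, $\sigma=1$. ∎

### A.3 Sensitivity

We use the following facts from real algebraic geometry [20, §§2.6, 2.8, 3.3].

- *Łojasiewicz inequality.* Let $\phi_1,\phi_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $\phi_1=0$ implies $\phi_2=0$, then $|\phi_2|\le C|\phi_1|^{\beta_0}$ for some $C$ and some $\beta_0\in(0,1]$.
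- *Regular points.* A semialgebraic set of dimension $k$ has a Zariski closure $Y$ of dimension $k$. Let $q$ list generators of the ideal of polynomials vanishing on $Y$. There is a relatively open semialgebraic set $Y_{\rm reg}\subset Y$ that is an analytic $k$-manifold with tangent spaces $\ker dq$, and $\dim(Y\setminus Y_{\rm reg})<k$. A semialgebraic subset of $Y_{\rm reg}$ with empty relative interior has dimension less than $k$.

**Proof of Claim 3.** Constants below depend only on the model, on $\mathcal K$ and on the quantities fixed in the statement.

*Step 1: the true input passes the test.* Fix $n$ and condition on the signs of the other levels. Let $u^{[k]}$ be the input (8) with $s_{n,k}$ replaced by zero. On the cell $I_{n,k}$, the signal $\Phi[u^{[k]}]$ depends only on the signs $s_{n,j}$ with $j<k$. Therefore the matrices
$$\int_{I_{n,k}}\Phi[u^{[k]}]\,\zeta_n^T$$
are martingale differences in $k$, each of size $O(2^{-3n/4})$. There are $2^n$ of them. By the maximal Azuma–Hoeffding inequality, their partial sums are $O(2^{-n/4}\sqrt{n+1})$, except with probability $p\,2^{-n-2}$. An incomplete cell adds $O(2^{-3n/4})$.

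When $\ell_n\le\tau$, inequality (2) gives, on $I_{n,k}$,
$$|\Phi[u]-\Phi[u^{[k]}]|\le C(\kappa+2^{-n\delta})\,2^{-n/4}.$$
Restoring $\Phi[u]$ thus changes the integral against $\zeta_n$ by $O(\kappa+2^{-n\delta})$. The finitely many levels with $\ell_n>\tau$ are absorbed in the constant.

Next, write
$$u\zeta_n^T=\chi_n\chi_n^T+(u-a2^{-n/4}\chi_n)\,\zeta_n^T .$$
Conditionally on the other levels, its integrals over the cells are independent, with mean $\ell_nI$ and size $O(2^{-3n/4})$. The same concentration bound applies to the centered sums. Also, $\zeta_n$ has zero integral on each cell.

A union bound now gives a constant $B$ such that, with probability at least $1-p$, the input $\Phi[u]$ passes (9) and
$$\sup_t\Big|\int_0^tu\,\zeta_n^T-tI\Big|+\sup_t\Big|\int_0^t\zeta_n\Big|\le B\,2^{-n\theta}\qquad(n\le N). \tag{12}$$

The rest of the proof is deterministic. Put $\bar\eta=\eta+\kappa+2^{-N}$. We may assume that $\bar\eta<1$. Given two $\eta$-explanations that pass (9), form $z=(x,\tilde x)$ and $w=(v,\tilde v)$, and let
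$$\bar z(t)=z(0)+\int_0^t\big(F(z)+G(z)u+E(z)w\big).$$
Then $|\bar z-z|\le2\eta$. The path $\bar z$ has a Lipschitz constant $C_1$, and it satisfies (7) up to an error $O(\eta)$. It stays in the compact set $\mathcal K'$ of points within distance $2$ of $\mathcal K^2$.

*Step 2: approximate tangency.* For a polynomial map $q$, define the continuous semialgebraic function
$$\Theta_q=|dq\,G|+\min_{|w'|\le2\epsilon}|dq\,(F+Ew')| .$$
Let $\bar\eta\le\rho\le1$. We show that, if $|q(\bar z)|=O(\rho)$ on an interval $J$ of length $\ell=\rho^{\theta/4}$, then
$$\Theta_q(\bar z(t_0))=O(\rho^{\theta/4})\qquad\text{for all }t_0\in J. \tag{13}$$

Let $A_0,A_1,A_2$ denote $dq\,F$, $dq\,G$, $dq\,E$ evaluated along $\bar z$. They are uniformly bounded and Lipschitz, and
$$\tfrac{d}{dt}q(\bar z)=A_0+A_1u+A_2w+O(\eta). \tag{14}$$
Take $n=\lfloor\frac12\log_2(1/\rho)\rfloor$, which is at most $N$. Multiply (14) by $\zeta_n^T$ and integrate over $J$.

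Integration by parts bounds the left side by $O(\rho\,2^{5n/4})=O(\rho^{3/8})$. On the right, integrate by parts against the Lipschitz coefficients, and use (9) and (12). The result is
$$\int_JA_1+O\big(\kappa+2^{-n\theta}+\eta\,2^{n/4}\big)=\ell A_1(t_0)+O(\ell^2+\rho^{\theta/2}).$$
Since $\rho^{3/8}\le\rho^{\theta/2}=\ell^2$, we obtain $A_1(t_0)=O(\ell)$.

Now average (14) over $J$ without a test function. If $\bar w$ is the mean of $w$ on $J$, then $|\bar w|\le2\epsilon$ and
$$A_0(t_0)+A_2(t_0)\bar w=O(\rho/\ell+\ell+\eta)=O(\ell).$$
This proves (13).

*Step 3: a chain of sets of decreasing dimension.* Let $S_0=\{z\in\mathcal K^2:h(x)=h(\tilde x)\}$. Given a nonempty compact semialgebraic set $S_j$, let $Y$ be its Zariski closure, with generators $q_j$. Define
$$S_j^*=\{z\in S_j:\Theta_{q_j}(z)=0\},\qquad S_{j+1}=S_j^*\setminus M_j,$$
where $M_j$ is the interior of $S_j^*\cap Y_{\rm reg}$ relative to $Y_{\rm reg}$. The set $S_{j+1}$ is compact, semialgebraic and of smaller dimension than $S_j$. So $S_r=\emptyset$ for some $r$.

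On the manifold $M_j$, the columns of $G$ are tangent, and $dq_j\,F$ lies in the range of $dq_j\,E$. The dense open subset of $M_j$ on which $dq_j\,E$ has locally constant rank is therefore blind, with $w^*=-(dq_j\,E)^+dq_j\,F$. By hypothesis it lies in the diagonal. Hence so does $M_j$.

*Step 4: descent.* Truncate distances to the sets $S_j$ and $S_j^*$ at one, and let the distance to the empty set be one. The Łojasiewicz inequality gives a common exponent $\beta_0\in(0,1]$ such that
$$\operatorname{dist}(z,S_0)\le C\,|h(x)-h(\tilde x)|^{\beta_0}\quad\text{on }\mathcal K^2,$$
$$\operatorname{dist}(z,S_j^*)\le C\big(\operatorname{dist}(z,S_j)+\Theta_{q_j}(z)\big)^{\beta_0}\quad\text{on }\mathcal K'. \tag{15}$$
For a sufficiently large constant $C_2\geq 1$, set
$$\rho_0=C_2\,\bar\eta^{\beta_0},\qquad \rho_{j+1}=C_2\,\rho_j^{\beta_0\theta/4}.$$
Then $\rho_r=C\bar\eta^\beta$ for some $C,\beta>0$, and $\operatorname{dist}(\bar z(t),S_0)\le\rho_0$ for all $t$. We may assume that $\rho_r<\min(1,t_f)$, since otherwise the claim follows from the boundedness of $\mathcal K$. In that case $\bar\eta\le\rho_j\le\rho_j^{\theta/4}\le\rho_{j+1}$ for all $j<r$.

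Suppose that some $\bar z(t_0)$ is farther than $(C_1+1)\rho_r$ from the diagonal. On an interval $I\ni t_0$ of length $\rho_r$, the path then stays farther than $\rho_r$ from every $M_j$.

We show by induction that $\operatorname{dist}(\bar z,S_j)\le\rho_j$ on $I$. If this holds for $j$, then $|q_j(\bar z)|=O(\rho_j)$ on $I$. Every point of $I$ lies in a subinterval of length $\rho_j^{\theta/4}$, so (13) and (15) give $\operatorname{dist}(\bar z,S_j^*)\le\rho_{j+1}$ on $I$. A nearest point cannot lie in $M_j$, so it lies in $S_{j+1}$.

For $j=r$ this says that $1\le\rho_r$, a contradiction. Hence $\bar z$ stays within $(C_1+1)\rho_r$ of the diagonal, and $\|x-\tilde x\|_\infty=O(\bar\eta^\beta)$. The model (4) satisfies the hypotheses by Lemma 4. ∎

## Appendix B. Observability of gravity

In (4), gravity and the accelerometer bias affect $P$ and $V$ only through $\alpha_b-\Gamma$. Set $\omega_b\equiv0$. Consider two hypotheses $j=0,1$, with initial gravity vectors $\Gamma_j(0)$ of norm $|\gamma|$ and initial biases
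$$\alpha_b(0)=\Gamma_j(0)-\Gamma_0(0).$$
All other initial conditions are the same. Then $\alpha_b-\Gamma_j$ has the same initial value under both hypotheses. The difference $\Delta=\Gamma_1-\Gamma_0$ satisfies $\dot\Delta=-\omega_{\rm imu}\times\Delta$, so it has constant norm $r$.

**Proof of Claim 4(a).** Take $\xi_b=0$ under hypothesis $0$, and $\xi_b=-\omega_{\rm imu}\times\Delta$ under hypothesis $1$. The path $\alpha_b-\Gamma_j$ is the same in both cases, and so are the data.

If two inputs bounded by $U$ agree up to time $s$, the corresponding solutions satisfy $|\Delta(t)-\Delta'(t)|\le r\int_s^t|u-u'|$. The second mechanism therefore satisfies (2) with the factor $r+Ur(t-s)$. Its instantaneous gain is at most $r\le\kappa$. ∎

**Proof of Claim 4(b).** Use the same random bias rate under both hypotheses, drawn independently of $u$:
$$\xi_b=b_0Z+\sum_{n,k}b_nZ_{n,k}\,\psi_{n,k},\qquad b_n=c_1\epsilon\,2^{-n(\nu-1/2)/2}.$$
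The coordinates of $Z$ and of the $Z_{n,k}$ are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. The $b_n$ are summable, so we can choose $c_1=c_1(\nu)$ to ensure that $\|\xi_b\|_\infty\le\epsilon$.

Condition on an input $u$ that obeys the bounds involving $\Omega$. The data are then the same function of $\xi_b-\dot\Gamma_j$ under both hypotheses. The mean and the Haar coefficients of this signal are independent, and the hypotheses shift them by those of $\dot\Delta$. The mean of $\dot\Delta$ is $O(r)$, and $|d_{n,k}(\dot\Delta)|=O(r2^{-n\nu})$, with constants depending on $\nu,\Omega,t_f$.

For two densities $p_0,p_1$, write $H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$. This quantity is subadditive over independent coordinates, and $H$ bounds the total variation distance [21, §2.4]. The square root of our density has a derivative of squared $L^2$ norm $\pi^2/4$. A shift by $s$ therefore contributes at most $\pi^2s^2/4$ to $H^2$. Summing over all coefficients,
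$$H^2\le C\sum_{n\ge0}2^n\Big(\frac{r\,2^{-n\nu}}{b_n}\Big)^2=C'\,\frac{r^2}{\epsilon^2}\sum_{n\ge0}2^{-n(\nu-1/2)} .$$
The series converges because $\nu>1/2$. For $r=\min(c_0\epsilon,|\gamma|)$, with $c_0$ small enough, the two conditional laws of the data are within $1/2$ in total variation.

No estimate is at distance less than $r/2$ from both $\Gamma_0(0)$ and $\Gamma_1(0)$. The two conditional probabilities of an error of at least $r/2$ thus sum to at least $1/2$. After averaging over $u$, one hypothesis has error probability at least $p/4$. Since $\xi_b$ is independent of $u$, some fixed realization of $\xi_b$ does as well. ∎
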